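# Controlled Sensing of Linear Systems with Corrupted Commands

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider open-loop controlled sensing among finitely many stable linear systems with stationary Gaussian noise, in which an adversary corrupts the power-limited commands of the decision maker. The adversary sees the observations and the commands with prescribed delays, and may use any causal nonlinear strategy of subexponential amplitude. The decision maker must identify the system when there is no attack, and must either identify it or raise an alarm otherwise. Our main result is the exact Stein-type error exponent. We show that an $H^\infty$ model-matching problem decides whether this exponent is positive, and that the same criterion holds for closed-loop policies. For scalar systems and an adversary that reads the current command and the past observations, the exponent is zero as soon as two of the systems have neither a delay nor a non-minimum-phase zero. We illustrate the results with examples.**

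## I. Introduction

In controlled sensing, a decision maker identifies an unknown hypothesis by choosing the experiments that it performs [1], [2]. Chang, Wang and Bloch [3] asked what remains of this ability when the commands that select the experiments are corrupted. Following the literature on authentication [4], they allow the decision maker to raise an alarm. They determine the best error exponent in the absence of an attack, subject to a vanishing probability of being misled in its presence. Their sensor is memoryless and their corruption is independent and identically distributed, and they leave open the case of an adversary that sees the observations. Chernoff-Stein lemmas against adaptive adversaries are known for sources and channels without memory [5], [6].

Commands, however, are usually sent to systems with dynamics. An adversary that sees the observations can then close a feedback loop around the true system and try to turn it into another one. Attacks on linear systems have been studied extensively, with different objectives. Zero dynamics describe the undetectable attacks on a known noiseless system [7]. For a known noisy system, [8]–[10] trade the damage caused by an attack against its likelihood-based stealthiness, without designing probing commands. Physical watermarks have been optimized against replay attacks [11]. Dynamic watermarking [12] guarantees that sensor attacks that pass certain asymptotic tests have zero power. To our knowledge, none of these works gives the best exponent that a probing signal and a single test can guarantee against all causal attacks.

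We determine this exponent under the criterion of [3]. We assume finitely many stable rational multivariable systems, nondegenerate Gaussian noise, randomized open-loop commands of bounded average power, and attacks of subexponential amplitude. The model covers corrupted commands, corrupted samples, and any fixed delays in the adversary's view. Stationary Gaussian commands and linear attacks approach the optimum (Theorem 2). The ability of one system to impersonate another is measured by an $H^\infty$ model-matching problem (Corollary 3). For scalar systems and an adversary that reads the commands, that problem reduces to Nevanlinna-Pick interpolation (Corollary 4). Non-minimum-phase zeros, a vulnerability in [7], become a resource for authentication, because the adversary cannot cancel them.

Our test is a Gaussian version of Hoeffding's test [13], whose finite-alphabet version is used in [3]. Optimization over causal filters also appears in Gaussian feedback capacity [14], and the link between model matching and interpolation is classical [15], [16]. The main difficulty here is to show that every nonlinear attack that passes the test with nonvanishing probability can be replaced by a linear time-invariant one.

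Section II introduces the notation, and Section III states the model and the results. Sections IV and V prove achievability and the converse, and Section VI gives examples.

## II. Notation

We write $z=e^{i\omega}$ for the unit delay. Integrals are over $[-\pi,\pi]$, with respect to $d\omega/2\pi$ unless a measure is displayed, and densities are identified with measures. All matrix functions and measures on the circle have real Fourier coefficients. A function $f=\sum_k f_kz^k$ acts on sequences by $(fx)_t=\sum_k f_kx_{t-k}$. It is *causal* if $f_k=0$ for $k<0$, and *stable* if it is rational without poles in $|z|\leqslant1$. For an interval $\mathcal I$, let $T_{\mathcal I}(f)\triangleq[f_{t-s}]_{t,s\in\mathcal I}$ and $T_n\triangleq T_{[1;n]}$. Finite sequences are padded with zeros. The *energy* of $x$ is $\|x\|^2$, and its *periodogram* is $S_x\triangleq\frac1n\hat x\hat x^*$, where $\hat x=\sum_t x_tz^t$.

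A *plant* is a pair $P=(G,\Sigma)$ of continuous functions of sizes $p\times m$ and $p\times p$, with $\Sigma\succ0$. For a positive semidefinite $m\times m$ measure $S$, let $\|\Delta\|^2_{\Sigma,S}\triangleq\int\operatorname{tr}(\Delta^*\Sigma^{-1}\Delta\,dS)$. We define the relative entropy given an input spectrum as

$$D(\tilde P\|P|S)\triangleq\tfrac12\|\tilde G-G\|^2_{\Sigma,S}+\kappa(\tilde\Sigma\|\Sigma),\qquad \kappa(\tilde\Sigma\|\Sigma)\triangleq\tfrac12\int\big[\operatorname{tr}(\Sigma^{-1}\tilde\Sigma)-p-\log\det(\Sigma^{-1}\tilde\Sigma)\big].$$

With $\Sigma_\ell\triangleq(1-\ell)\Sigma+\ell\Sigma'$, the Chernoff information is $C(P\|P'|S)\triangleq\max_{\ell\in[0,1]}C_\ell(P\|P'|S)$, where

$$C_\ell(P\|P'|S)\triangleq\frac{\ell(1-\ell)}2\|G-G'\|^2_{\Sigma_\ell,S}+\frac12\int\log\frac{\det\Sigma_\ell}{(\det\Sigma)^{1-\ell}(\det\Sigma')^{\ell}}.\tag{1}$$

We use four standard facts, in which all functions are continuous.

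**(F1)** [17] We have $\|T_n(f)\|\leqslant\|f\|_\infty$, and $f\succeq cI$ implies $T_n(f)\succeq cI$. The matrices $T_n(f)T_n(g)-T_n(fg)$ and, for $f\succ0$, $T_n(f)^{-1}-T_n(f^{-1})$ have squared Frobenius norm $o(n)$. If $f\succ0$, $cI\preceq C_n\preceq c'I$ with $c>0$, and $\|C_n-T_n(f)\|_F^2=o(n)$, then $\frac1n\log\det C_n\to\int\log\det f$.

**(F2)** Let $X$ be Gaussian of dimension $O(n)$, with a mean of norm $O(\sqrt n)$ and a covariance of norm $O(1)$. If $\|M\|=O(1)$ and $\|v\|=O(\sqrt n)$, then $X^TMX+v^TX$ has variance $O(n)$.

**(F3)** For $x\in\ell^2(\mathbb Z)$ and $\Sigma\succ0$, $x_{\mathcal I}^TT_{\mathcal I}(\Sigma)^{-1}x_{\mathcal I}\leqslant\int\hat x^*\Sigma^{-1}\hat x$. Indeed, the two sides are the suprema of $2y^Tx-\int\hat y^*\Sigma\hat y$ over $y$ supported in $\mathcal I$ and over all $y$, respectively.

**(F4)** Let $x$ and $\mathcal I$ depend on $n$, and write $x\approx y$ if $\|x-y\|^2=o(n)$. Call $x$ *regular* if $\|x\|^2=O(n)$ and its energy within any fixed distance of the endpoints of $\mathcal I$ is $o(n)$. In that case $fx$ is regular, $1_{\mathcal I}(fx)\approx f(1_{\mathcal I}x)$, and $T_{\mathcal I}(f)^{-1}x_{\mathcal I}\approx f^{-1}(1_{\mathcal I}x)$ for $f\succ0$. The first two claims are immediate for trigonometric polynomials and extend by uniform approximation. The third follows by applying $T_{\mathcal I}(f)$ to $1_{\mathcal I}(f^{-1}x)$.

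## III. Problem Formulation and Main Results

Let $\Theta$ be a finite set of at least two hypotheses. Hypothesis $\theta$ specifies a plant $P^\theta=(G_\theta,\Sigma_\theta)$, with $G_\theta$ stable and $\Sigma_\theta$ rational, and a nonzero stable matrix $B_\theta$. Given commands $A_t\in\mathbb R^m$ and a corruption $W_t$, the observations for $t\in[1;n]$ are

$$Y=Y^\circ+B_\theta W,\qquad Y^\circ\triangleq G_\theta A+N,\tag{2}$$

where $N$ is a centered stationary Gaussian process with spectral density $\Sigma_\theta$. Corrupted commands correspond to $B_\theta=G_\theta$, so that the plant is driven by the *action* $A_t+W_t$. Corrupted samples correspond to $B_\theta=I$.

Let $\xi_t\triangleq(A_t,Y^\circ_t)$ and fix delays $d_i\in\{0,1,\dots,\infty\}$ for $i\in[1;m+p]$. An *attack* chooses $W_t$ as a measurable function of $\{\xi_{i,s}:1\leqslant s\leqslant t-d_i\}$ and of private randomness independent of $(A,N)$. It may depend on $\theta$ and on the policy. Since the adversary knows $W$, seeing the past of $Y$ is equivalent to seeing the past of $Y^\circ$. The adversary proposed in [3] has delay $1$ on the observations and delay $\infty$ on the commands.

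An open-loop policy $\lambda$ specifies, for each $n$, a random sequence $A^n$ independent of $N$ with $\|A^n\|^2\leqslant n\rho$, and a decision $\phi(A^n,Y^n)\in\Theta\cup\{-1\}$. Here $\rho>0$ is the power budget and $-1$ is the alarm. We set

$$P^n_{E,0}\triangleq\max_\theta\mathbb P_\theta(\phi\neq\theta)\ \text{ when }W=0,\qquad P^n_{E,-1}(\beta)\triangleq\max_\theta\sup\mathbb P_\theta(\phi\notin\{\theta,-1\}),$$

where the supremum is over all attacks with $\max_t|W_t|\leqslant\beta$.

**Definition 1** (Achievability). *A policy achieves the exponent $\gamma$ if $\liminf_n-\frac1n\log P^n_{E,0}\geqslant\gamma$ and $P^n_{E,-1}(\beta_n)\to0$ for every sequence $\beta_n=e^{o(n)}$. The supremum of all achievable exponents is $\gamma^*$.*

To state the result we describe the linear attacks, dropping the index $\theta$. Let $r$ be the rank of $B$. The Smith-McMillan form [18] gives $B=U_1\operatorname{diag}(\varepsilon_i/\psi_i)U_2$. Here $U_1$ and $U_2$ are polynomial matrices with polynomial left and right inverses, respectively, and the polynomials $\psi_i$ have no zeros in $|z|\leqslant1$. Write $\varepsilon_i=\varepsilon_i'\varepsilon_i''$, where $\varepsilon_i'$ collects the zeros in $|z|<1$. Then

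$$B=UV,\qquad U\triangleq U_1\operatorname{diag}(\varepsilon_i'),\qquad V\triangleq\operatorname{diag}(\varepsilon_i''/\psi_i)U_2.$$

The $p\times r$ polynomial $U$ has full column rank on the circle. The matrix $V$ is stable and has a rational right inverse $V^+$ without poles in $|z|<1$, so the Taylor coefficients of $V^+$ grow at most polynomially.

A *linear attack* is a pair $(F,M)$ of continuous functions. The matrix $F=[F_A\ F_Y]$ is $r\times(m+p)$, and the $i$th column of $F_k$ vanishes for all $k<d_i$. The matrix $M\succ0$ is $r\times r$. The attack applies $W=V^+(F\xi+Z)$, where $Z$ is private stationary Gaussian noise with spectral density $M$. It induces the plant

$$\tilde G=G+U(F_A+F_YG),\qquad\tilde\Sigma=(I+UF_Y)\Sigma(I+UF_Y)^*+UMU^*.\tag{3}$$

Let $\mathcal L_\theta$ be the set of these plants. With $Q\triangleq F_Y\Sigma F_Y^*+M$, we have

$$\tilde\Sigma=\Sigma+UF_Y\Sigma+\Sigma F_Y^*U^*+UQU^*.\tag{4}$$

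Thus the plant is affine in $(F,Q)$. The constraint $Q\succ F_Y\Sigma F_Y^*$ is convex, so $\mathcal L_\theta$ is convex. Finally, let $\mathcal S$ be the weak-$*$ compact set of positive semidefinite $m\times m$ measures of total trace at most $\rho$.

**Theorem 2.** *For the model (2) and open-loop policies, $\gamma^*=\max_{S\in\mathcal S}J(S)$, where*

$$J(S)\triangleq\min_{\theta\neq\theta'}\min\Big(\inf_{\tilde P\in\mathcal L_\theta}D(\tilde P\|P^{\theta'}|S),\ C(P^\theta\|P^{\theta'}|S)\Big).\tag{5}$$

The maximum exists because $J$ is upper semicontinuous. The Chernoff term is the usual one, and the first term is the cost of making $\theta$ pass for $\theta'$. Its best value for a given pair is

$$E_{\theta\theta'}\triangleq\max_{S\in\mathcal S}\inf_{\tilde P\in\mathcal L_\theta}D(\tilde P\|P^{\theta'}|S).$$

For the next statement, a *closed-loop* policy lets $A_t$ depend on $Y^{t-1}$ and on a private seed, under the same power constraint. We denote the corresponding optimal exponent by $\gamma^*_{\rm cl}$.

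**Corollary 3.** *Let $\sigma(\tilde G)\triangleq\|\Sigma_{\theta'}^{-1/2}(\tilde G-G_{\theta'})\|_\infty$. For all $\theta\neq\theta'$,*

$$E_{\theta\theta'}=\inf_{\tilde P\in\mathcal L_\theta}\Big(\frac\rho2\sigma(\tilde G)^2+\kappa(\tilde\Sigma\|\Sigma_{\theta'})\Big),\tag{6}$$

$$\gamma^*_{\rm cl}\leqslant\inf_{\tilde P\in\mathcal L_\theta}\Big(\sqrt{\rho/2}\,\sigma(\tilde G)+\sqrt{\kappa(\tilde\Sigma\|\Sigma_{\theta'})}\Big)^2\leqslant2E_{\theta\theta'}.\tag{7}$$

*Moreover, the conditions $\gamma^*>0$, $\gamma^*_{\rm cl}>0$ and $\min_{\theta\neq\theta'}E_{\theta\theta'}>0$ are equivalent.*

For scalar plants, (6) can be made explicit. For a finite Blaschke product $u$ and a stable $f$, let $\|f\|_u\triangleq\inf_X\|f+uX\|_\infty$, with the infimum over continuous causal $X$. By the theorems of Pick and Sarason [15], [16], the infimum is attained by a stable $X$ and is unchanged if $X$ ranges over $H^\infty$. It is zero if $u$ is constant. If $u$ has simple zeros $z_i$, it is the least $\sigma\geqslant0$ such that

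$$\left[\frac{\sigma^2-f(z_i)\overline{f(z_j)}}{1-z_i\bar z_j}\right]_{i,j}\succeq0.$$

Let $\psi(s)\triangleq\frac12(s-1-\log s)$ for $s\geqslant1$, and $\psi(s)\triangleq0$ for $s<1$.

**Corollary 4.** *Let $m=p=1$ and $B_\theta=G_\theta$, and let the adversary see the observations with delay $1$ and the commands with delay $d$. Write $\Sigma_\theta=|H_\theta|^2$ with $H_\theta$ and $1/H_\theta$ stable. Let $b$ be the Blaschke product of the zeros of $G_\theta$ in $|z|<1$, including those at $z=0$.*

*(a) If $d\in\{0,1\}$, then, with $X$ ranging over continuous causal functions,*

$$E_{\theta\theta'}=\frac\rho2\left\|\frac{G_\theta-G_{\theta'}}{H_{\theta'}}\right\|^2_{z^db}+\inf_X\int\psi\left(\Big|\frac{H_\theta}{H_{\theta'}}+zbX\Big|^2\right).\tag{8}$$

*The second term vanishes if and only if $\|H_\theta/H_{\theta'}\|_{zb}\leqslant1$. If $d=0$ and two of the plants have no zeros in $|z|<1$, then $\gamma^*=\gamma^*_{\rm cl}=0$ for every $\rho$.*

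*(b) If $d=\infty$, then $E_{\theta\theta'}=0$ if and only if $L\triangleq G_{\theta'}/G_\theta$ is such that $(L-1)/(zb)$ is stable and $|L|^2\Sigma_\theta\leqslant\Sigma_{\theta'}$ on the circle.*

Part (b) is the dynamic counterpart of the degradedness condition in [3, Corollary 3]. Both corollaries are proved in Appendix B.

**Remark 1.** *Some limit on the amplitude is needed for the zeros to matter. If $G_\theta$ is scalar with $G_\theta(0)\neq0$, an adversary that reads the current command can apply $W=(G_{\theta'}/G_\theta-1)A$, which may grow exponentially. Our converse only uses attacks of polynomial amplitude, so Theorem 2 also holds when Definition 1 is restricted to polynomially bounded $\beta_n$.*

## IV. Achievability Proof of Theorem 2

Fix $S\in\mathcal S$ and $0<\gamma<J(S)$, and choose $\epsilon\in(0,1)$ with $\gamma<(1-\epsilon)J(S)$. Let $K$ be the Fejér kernel of order $k$, and let $\star$ denote convolution on the circle. The integer $k$ is fixed at the end of the proof. Set

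$$S_k\triangleq(1-\epsilon)K\star S+\frac{\epsilon\rho}{2m}I.$$

Both terms in (1) are nonnegative and $K\star S\to S$. Hence $C(P^\theta\|P^{\theta'}|S_k)>\gamma$ for all $\theta\neq\theta'$ when $k$ is large.

We first specify the commands. Let $p_\theta(\cdot|a)$ be the density of $\mathcal N(T_n(G_\theta)a,T_n(\Sigma_\theta))$. With $\Sigma_\ell=(1-\ell)\Sigma_\theta+\ell\Sigma_{\theta'}$ and $x=T_n(G_\theta-G_{\theta'})a$, a Gaussian integral gives

$$\mu_n(\ell,a)\triangleq-\log\int p_\theta^\ell\,p_{\theta'}^{1-\ell}\,dy=\frac{\ell(1-\ell)}2x^TT_n(\Sigma_\ell)^{-1}x+\frac12\log\frac{\det T_n(\Sigma_\ell)}{\det T_n(\Sigma_\theta)^{1-\ell}\det T_n(\Sigma_{\theta'})^\ell}.\tag{9}$$

If $A\sim\mathcal N(0,T_n(S_k))$, then $\mu_n(\ell,A)/n\to C_\ell(P^\theta\|P^{\theta'}|S_k)$ in probability by (F1) and (F2). With probability tending to one, we therefore have $\|A\|^2\leqslant n\rho$ and $\max_\ell\mu_n(\ell,A)\geqslant n\gamma$ for all pairs. The policy draws $A$ from this Gaussian law conditioned on this event.

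We next specify the decision. Enumerate as $(G^j,\Sigma^j)_{j\geqslant1}$ the plants whose entries are trigonometric polynomials with rational coefficients. For an interval $\mathcal I\subset[1;n]$, let $L^{\theta'}_{j,\mathcal I}$ be the log-likelihood ratio, evaluated at $Y_{\mathcal I}$, of

$$\mathcal N\big(T_{\mathcal I}(G^j)A_{\mathcal I},T_{\mathcal I}(\Sigma^j)\big)\quad\text{against}\quad\mathcal N\big((G_{\theta'}A)_{\mathcal I},T_{\mathcal I}(\Sigma_{\theta'})\big).$$

We say that $\theta'$ *passes* if $L^{\theta'}_{j,\mathcal I}<n\gamma$ for all $j\leqslant n$ and all $\mathcal I$. The decision is the maximum-likelihood estimate if that estimate passes, and $-1$ otherwise. Without an attack, each likelihood ratio for the true hypothesis has mean one. Markov's inequality and the Chernoff bound then give

$$P^n_{E,0}\leqslant(n^3+|\Theta|)e^{-n\gamma}.$$

It remains to show that, under any attack on $\theta$, a given $\theta'\neq\theta$ passes with vanishing probability. Write $P^\theta=(G,\Sigma)$ and $P^{\theta'}=(G',\Sigma')$.

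Call $(F,Q)$ a *relaxed attack* if $F\in L^2$ has the same vanishing coefficients as in a linear attack, and $Q\succeq F_Y\Sigma F_Y^*$ is a finite measure. The formula for $\tilde G$ in (3) and formula (4) then define $\tilde G\in L^2$ and a positive measure $\tilde\Sigma$. For continuous $\Pi\succ0$, set

$$\Lambda(\tilde\Sigma,\Pi)\triangleq\tfrac12\int\operatorname{tr}\big[(\Sigma'^{-1}-\Pi)\,d\tilde\Sigma\big]+\tfrac12\int\log\det(\Pi\Sigma').$$

The choice $\Pi=\Sigma'^{-1}$ shows that $\sup_\Pi\Lambda\geqslant0$. If $\tilde\Sigma\succ0$ is continuous, the supremum is $\kappa(\tilde\Sigma\|\Sigma')$ and is attained at $\Pi=\tilde\Sigma^{-1}$. The next lemma is proved in Appendix A.

**Lemma 5.** *Let $(F,Q)$ be a relaxed attack and*

$$\Gamma\triangleq\tfrac12\|\tilde G-G'\|^2_{\Sigma',K\star S}+\sup_\Pi\Lambda(\tilde\Sigma,\Pi).$$

*If $\|F\|_2$, the total trace of $Q$, and $\Gamma$ are at most $c_0$, then some $\hat P\in\mathcal L_\theta$ satisfies $D(\hat P\|P^{\theta'}|S)\leqslant\Gamma+ck^{-1/4}$. The constant $c$ depends only on $c_0$, $\rho$ and the model.*

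Suppose now that, along a subsequence, attacks of amplitude $\beta_n=e^{o(n)}$ make $\theta'$ pass with probability bounded away from zero. The conditioning of $A$ changes probabilities by $o(1)$, so we may assume that $A\sim\mathcal N(0,T_n(S_k))$. We derive a contradiction in four steps.

*Step 1: an attack that passes has bounded power.* With probability tending to one, $\|A\|^2\leqslant n\rho$ and $\|N\|^2\leqslant cn$. We work on this event. The enumeration contains a plant $(0,vI)$ with $vI\succeq2\Sigma'$. On $\mathcal I=[1;n]$, its log-likelihood ratio is at least

$$\frac1v\|Y-T_n(G')A\|^2-\frac1{2v}\|Y\|^2-O(n)\geqslant\frac1{4v}\|Y\|^2-O(n).$$

Passing therefore implies $\|Y-Y^\circ\|^2=O(n)$.

Let $\tilde W\triangleq T_n(V)W$. The sequence $U\tilde W$ equals $Y-Y^\circ$ on $[1;n]$, is $O(\beta_n)$ at the next $\deg U$ times, and vanishes elsewhere. The left inverse $(U^*U)^{-1}U^*$ is rational without poles on the circle, so its Fourier coefficients decay exponentially. Hence, for some $c,c'>0$ and all $h$,

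$$\|\tilde W_{[1;n-h]}\|\leqslant c\|Y-Y^\circ\|+c\beta_ne^{-c'h}.$$

Choose $h=h_n\to\infty$ with $h=o(n)$ and $\beta_ne^{-c'h}\to0$. For large $n$, passing then implies $\|\tilde W_{[1;n-h]}\|^2\leqslant c_1n$, where $c_1$ does not depend on $k$ or on the attack. Define

$$w_t\triangleq\tilde W_t\,\mathbb 1\Big(\sum_{s\leqslant t}|\tilde W_s|^2\leqslant c_1n\Big).$$

We always have $\|w\|^2\leqslant c_1n$, and $w_t$ depends only on what the adversary knows at time $t$. When $\theta'$ passes, $Y=Y^\circ+Uw$ on $[1;n-h]$.

*Step 2: causality yields orthogonality.* Let $\Omega$ be the inverse covariance matrix of the Gaussian vector $\xi^n$, and let $\eta\triangleq\Omega\xi$. By (F1), $\|\Omega\|=O(1)$ and $\|\Omega-T_n(S_\xi^{-1})\|_F^2=o(n)$, where

$$S_\xi\triangleq\begin{bmatrix}I&0\\G&I\end{bmatrix}\begin{bmatrix}S_k&0\\0&\Sigma\end{bmatrix}\begin{bmatrix}I&0\\G&I\end{bmatrix}^*.$$

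Fix a coordinate $i$ of $\xi$, an integer $l<d_i$ and a coordinate $j$ of $w$, and put $u_s\triangleq w_{j,s+l}$. If $s\leqslant s'$, neither $u_s$ nor $u_{s'}$ depends on $\xi_{i,s'}$.

Condition on all the other entries of $\xi$ and on the private randomness. Then $\eta_{i,s'}$ is centered Gaussian with variance $\Omega_{is',is'}$, and $\eta_{i,s}$ equals $(\Omega_{is,is'}/\Omega_{is',is'})\,\eta_{i,s'}$ plus a constant. Therefore

$$\mathbb E[u_su_{s'}\eta_{i,s}\eta_{i,s'}]=\Omega_{is,is'}\,\mathbb E[u_su_{s'}].$$

Summing over $s$ and $s'$ gives $\mathbb E(\sum_su_s\eta_{i,s})^2\leqslant\|\Omega\|c_1n$. This proves the first of the following convergences in probability. The others follow from (F1), (F2) and Markov's inequality.

- (i) $\frac1n\sum_tw_t\eta_{i,t-l}\to0$ for all $i$ and all $l<d_i$.
- (ii) Each Fourier coefficient of the periodogram of $\xi$ tends to that of $S_\xi$.
- (iii) $\frac1n\|\eta-T_n(S_\xi^{-1})\xi\|^2\to0$.
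- (iv) The energy of $(\xi,\eta)$ outside $[2h;n-3h]$, divided by $n$, tends to zero.

*Step 3: the limit is a relaxed attack.* There are countably many conditions in (i)–(iv). By a diagonal argument, we can select for each large $n$ of the subsequence one outcome in which $\theta'$ passes and Step 1 applies, in such a way that (i)–(iv) hold as ordinary limits.

By averaging, there exist $t_0\in[1;h]$ and $t_1\in[n-2h;n-h]$ such that the energy of $w$ within distance $\sqrt h$ of these points is $O(n/\sqrt h)$. Then $\xi$ and $w$ are regular for $\mathcal I\triangleq[t_0;t_1]$, and $|\mathcal I|/n\to1$.

Along a further subsequence, the periodogram of $1_{\mathcal I}(\xi,w)$ converges weak-$*$ to a positive semidefinite measure $\nu$. Its block $\nu_{\xi\xi}$ is $S_\xi$, and its block $\nu_{ww}$ has total trace at most $c_1$. Positivity makes the off-diagonal block absolutely continuous, say $\nu_{w\xi}=FS_\xi$, and gives

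$$\nu^\perp\triangleq\nu_{ww}-FS_\xi F^*\succeq0.$$

Since $S_\xi\succeq c(\epsilon)I$ with $c(\epsilon)>0$, the norm $\|F\|_2$ is bounded independently of $k$. The $i$th column of $F_l$ is

$$\lim_n\frac1n\sum_t(1_{\mathcal I}w)_t\,(S_\xi^{-1}1_{\mathcal I}\xi)_{i,t-l}.$$

By (F4), (iii) and (iv), we have $S_\xi^{-1}1_{\mathcal I}\xi\approx\eta$. By (iv) and the Cauchy-Schwarz inequality, we may then replace $1_{\mathcal I}w$ by $w$. So this column vanishes for $l<d_i$, by (i).

Hence $(F,Q)$ with $Q\triangleq F_Y\Sigma F_Y^*+\nu^\perp$ is a relaxed attack. The total trace of $Q$ is at most $c_1$, because $F_Y\Sigma F_Y^*\preceq FS_\xi F^*$.

*Step 4: the test bounds its divergence.* Let $(\tilde G,\tilde\Sigma)$ be induced by $(F,Q)$. By (F4), for any continuous $G^\sharp$, the periodogram of $1_{\mathcal I}(Y-G^\sharp A)$ converges to

$$(\tilde G-G^\sharp)S_k(\tilde G-G^\sharp)^*+\tilde\Sigma.$$

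Using (F4) for the quadratic forms and (F1) for the determinants, we obtain for every $j$

$$\gamma\geqslant\lim_n\frac1nL^{\theta'}_{j,\mathcal I}=\tfrac12\|\tilde G-G'\|^2_{\Sigma',S_k}-\tfrac12\|\tilde G-G^j\|^2_{\Sigma^j,S_k}+\Lambda\big(\tilde\Sigma,(\Sigma^j)^{-1}\big).$$

Let $G^j$ tend to $\tilde G$ in $L^2$, and let $\Sigma^j$ tend uniformly to an arbitrary $\Pi^{-1}$. This gives

$$\tfrac12\|\tilde G-G'\|^2_{\Sigma',S_k}+\sup_\Pi\Lambda(\tilde\Sigma,\Pi)\leqslant\gamma.$$

Since $S_k\succeq(1-\epsilon)K\star S$ and the supremum is nonnegative, $\Gamma\leqslant\gamma/(1-\epsilon)$. Lemma 5 now yields

$$J(S)\leqslant\frac{\gamma}{1-\epsilon}+ck^{-1/4},$$

where $c$ depends neither on $k$ nor on the attacks. Fixing $k$ large enough makes this impossible. Hence $P^n_{E,-1}(\beta_n)\to0$ and $\gamma$ is achievable. If $\max_SJ(S)=0$, the policy that always raises the alarm suffices. ∎

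## V. Converse Proof of Theorem 2

We first establish two bounds that hold uniformly over all $a$ with $\|a\|^2\leqslant n\rho$. Note that $S_a\in\mathcal S$ for each such $a$.

The first bound concerns the absence of attacks. By (9), (F3) and (F1),

$$\mu_n(\ell,a)\leqslant nC_\ell(P^\theta\|P^{\theta'}|S_a)+o(n).$$

The error term comes only from the determinants, and it is uniform in $\ell$ by equicontinuity. The concave function $\mu_n(\cdot,a)$ vanishes at $0$ and $1$, so it has a maximizer $\ell$ at which its derivative is zero. Under the tilted Gaussian law $e^{\mu_n}p_\theta^\ell p_{\theta'}^{1-\ell}$, the ratio $\log(p_\theta/p_{\theta'})$ then has mean zero, and it has variance $O(n)$ by (F2). As in [19], Jensen's inequality gives $\int\min(p_\theta,p_{\theta'})\,dy\geqslant e^{-\mu_n-O(\sqrt n)}$. Therefore

$$\mathbb P_\theta(\phi\neq\theta|a)+\mathbb P_{\theta'}(\phi\neq\theta'|a)\geqslant e^{-nC(P^\theta\|P^{\theta'}|S_a)-o(n)}.\tag{10}$$

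The second bound concerns a fixed linear attack $(F,M)$ on $\theta$, which induces $\tilde P$. Its amplitude is at most a fixed power of $n$ with probability $1-o(1)$, so stopping the attack at that level changes probabilities by $o(1)$. Toeplitz matrices of causal functions multiply exactly. Thus the law $\mathbb Q(\cdot|a)$ of $Y$ under the attack is Gaussian, with mean $T_n(\tilde G)a$ and covariance

$$C_n=T_n(I+UF_Y)T_n(\Sigma_\theta)T_n(I+UF_Y)^T+T_n(U)T_n(M)T_n(U)^T.$$

This is the covariance of $[\,I\ \ T_n(U)\,]$ applied to $(N,T_n(F_Y)N+Z)$. The latter vector is a boundedly invertible image of $(N,Z)$, and $M\succ0$, so $C_n\succeq cI$ for some $c>0$. By (F1), $\|C_n-T_n(\tilde\Sigma)\|_F^2=o(n)$ and

$$D\big(\mathcal N(0,C_n)\,\|\,\mathcal N(0,T_n(\Sigma_{\theta'}))\big)=n\kappa(\tilde\Sigma\|\Sigma_{\theta'})+o(n).\tag{11}$$

By (11), (F3) and (F2), the log-likelihood ratio of $\mathbb Q(\cdot|a)$ against $p_{\theta'}(\cdot|a)$ has mean at most $nD(\tilde P\|P^{\theta'}|S_a)+o(n)$ and variance $O(n)$ under $\mathbb Q$. Chebyshev's inequality gives, for every $\delta>0$,

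$$\mathbb Q(\phi\neq\theta'|a)\leqslant o(1)+e^{n(D(\tilde P\|P^{\theta'}|S_a)+\delta)}\,\mathbb P_{\theta'}(\phi\neq\theta'|a).\tag{12}$$

Now suppose that a policy achieves $\gamma>\max_SJ(S)$, and choose $\max_SJ(S)<\gamma_1<\gamma_2<\gamma$. Let $\mathcal G_n$ be the set of sequences $a$ such that, without an attack, $\mathbb P_\theta(\phi\neq\theta|a)\leqslant e^{-n\gamma_2}$ for all $\theta$. By Markov's inequality, $\mathbb P(A\in\mathcal G_n)\to1$.

The compact set $\mathcal S$ is covered by open sets of two kinds, with $\theta\neq\theta'$:

$$\{S:C(P^\theta\|P^{\theta'}|S)<\gamma_1\}\qquad\text{and}\qquad\{S:D(\tilde P\|P^{\theta'}|S)<\gamma_1\},\quad\tilde P\in\mathcal L_\theta.$$

Take a finite subcover with $q$ members. By (10), for large $n$ no $a\in\mathcal G_n$ has its periodogram in a set of the first kind. So for some member of the second kind, the event that $A\in\mathcal G_n$ and $S_A$ belongs to that member has probability at least $1/(2q)$. On this event, (12) with $\delta<\gamma_2-\gamma_1$ shows that the corresponding attack on $\theta$ produces $\phi=\theta'$ with probability $1-o(1)$. Thus $\liminf_nP^n_{E,-1}(\beta_n)\geqslant1/(2q)$ for a polynomial sequence $\beta_n$, which contradicts Definition 1. ∎

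## VI. Numerical Examples

In both examples $\Theta=\{0,1\}$, the plants are scalar, and $B_\theta=G_\theta$.

In the first example, $G_0=z-\alpha$ and $G_1=z+\alpha$ with $\alpha>0$, and $\Sigma_0=\Sigma_1=1$. The adversary reads the current command and the past observations. The Chernoff term is $\alpha^2\rho/2$ for every spectrum of full power, so the plants become easier to distinguish as $\alpha$ grows. Nevertheless,

$$\gamma^*=\begin{cases}\alpha^2\rho/2&\text{if }\alpha<1,\\0&\text{if }\alpha\geqslant1.\end{cases}\tag{13}$$

The second case follows from Corollary 4(a). For the first, take $S=|g|^2$ with $g=\sqrt{\rho(1-\alpha^4)}/(1-\alpha^2z^2)$, which has power $\rho$. Every $\tilde P\in\mathcal L_0$ satisfies $\tilde G(\alpha)=0$, whereas $G_1(\alpha)=2\alpha$. The inequality $\|f\|_2^2\geqslant(1-\alpha^2)|f(\alpha)|^2$ for $f\in H^2$, applied to $f=(\tilde G-G_1)g$, gives

$$D(\tilde P\|P^1|S)\geqslant\frac{2\alpha^2\rho}{1+\alpha^2}>\frac{\alpha^2\rho}2.$$

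The other direction is symmetric, so (13) follows from Theorem 2.

Authentication thus costs nothing for $\alpha<1$ and is impossible for $\alpha\geqslant1$. The shape of the spectrum also matters. For white commands and $\alpha<1$, the same inequality is tight and the first term in (5) is $2\alpha^2(1-\alpha^2)\rho$. For a finite sum of sinusoids, a polynomial $F_A$ makes $\tilde G$ agree with $G_1$ at all the probed frequencies, so $J(S)=0$. Table I compares these values.

TABLE I
EXPONENTS IN THE FIRST EXAMPLE FOR $\rho=1$.

| $\alpha$ | 0.5 | 0.9 | 0.99 | 1 | 2 |
|---|---|---|---|---|---|
| No adversary | 0.125 | 0.405 | 0.490 | 0.5 | 2 |
| $\gamma^*$ | 0.125 | 0.405 | 0.490 | 0 | 0 |
| $J(S)$, white | 0.125 | 0.308 | 0.039 | 0 | 0 |
| $J(S)$, sinusoids | 0 | 0 | 0 | 0 | 0 |

In the second example, $G_0=\Sigma_0=1$, $G_1=1+z/2$ and $\Sigma_1=|1+z/2|^2$. An adversary that sees nothing cannot change $G_\theta$, so $\gamma^*>0$ by Corollary 3. An adversary that sees only the past observations can apply $W_t=Y^\circ_{t-1}/2$ under hypothesis $0$, and $\gamma^*=0$ by Corollary 4(b). The stronger adversary proposed in [3] can therefore make authentication impossible without ever reading a command.

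## VII. Conclusion

We have determined the open-loop exponent of controlled sensing for stable linear Gaussian systems under causal attacks of subexponential amplitude. An $H^\infty$ model-matching problem decides when this exponent is positive. For closed-loop policies we have obtained the same positivity criterion and the upper bound (7), but not the exact exponent. That exponent, and the case of non-Gaussian noise, remain open.

## Appendix A: Proof of Lemma 5

Since $K(\varphi)\leqslant c\min(k,1/(k\varphi^2))$, we have $\delta\triangleq\|\varphi K(\varphi)\|_2\leqslant ck^{-1/2}$. For Lipschitz functions $f$ and $g$, the integrand that defines $f\,(K\star X)\,g-K\star(fXg)$ is bounded by $c|\varphi|K(\varphi)|X(\omega-\varphi)|$. Consequently,

$$\|f(K\star X)g-K\star(fXg)\|_\infty\leqslant c\delta\|X\|_2,\qquad\|f(K\star X)g-K\star(fXg)\|_1\leqslant c\delta\|X\|_{\rm TV},\tag{14}$$

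for $X\in L^2$ and for a finite measure $X$, respectively.

Choose $c_2$ such that $\Sigma(\omega)\preceq(1+c_2|\varphi|)\Sigma(\omega-\varphi)$ for all $\omega$ and $\varphi$. Define

$$F^\flat\triangleq K\star F,\qquad Q^\flat\triangleq\big((1+c_2|\varphi|)K\big)\star Q.$$

Both are continuous, and $F^\flat$ keeps the vanishing coefficients of $F$. By Jensen's inequality,

$$(F^\flat_Y\Sigma F_Y^{\flat*})(\omega)\preceq\int K(\varphi)F_Y(\omega-\varphi)\Sigma(\omega)F_Y(\omega-\varphi)^*\preceq Q^\flat(\omega).$$

Let $(G^\flat,\Sigma^\flat)$ be induced by $(F^\flat,Q^\flat)$, and let $t\triangleq k^{-1/4}$. The pair $((1-t)F^\flat,(1-t)Q^\flat+tI)$ satisfies the strict constraint after (4). It therefore defines a plant in $\mathcal L_\theta$, namely

$$\hat P=(\hat G,\hat\Sigma)=(1-t)(G^\flat,\Sigma^\flat)+t(G,\Sigma+UU^*),\qquad\hat\Sigma\succeq t\Sigma.$$

We first bound the signal term. Let $\Delta\triangleq\Sigma'^{-1/2}(\tilde G-G')$. By (14), $\Sigma'^{-1/2}(G^\flat-G')$ is uniformly within $c\delta$ of $K\star\Delta$. Moreover, $(K\star\Delta)^*(K\star\Delta)\preceq K\star(\Delta^*\Delta)$ and $K$ is even. Hence

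$$\|G^\flat-G'\|_{\Sigma',S}\leqslant\|\tilde G-G'\|_{\Sigma',K\star S}+c\delta.$$

Using $\Gamma\leqslant c_0$ and convexity, we obtain

$$\|\hat G-G'\|^2_{\Sigma',S}\leqslant\|\tilde G-G'\|^2_{\Sigma',K\star S}+c(\delta+t).\tag{15}$$

We now bound the noise term. Let $\hat\Pi\triangleq\hat\Sigma^{-1}$, so that $\|\hat\Pi\|_\infty\leqslant c/t$. Since $\Lambda$ is affine in its first argument,

$$\kappa(\hat\Sigma\|\Sigma')=\Lambda(\hat\Sigma,\hat\Pi)\leqslant(1-t)\Lambda(\Sigma^\flat,\hat\Pi)+t\,\kappa(\Sigma+UU^*\|\Sigma').$$

By (4) and (14), $\|\Sigma^\flat-K\star\tilde\Sigma\|_1\leqslant c\delta$. Therefore

$$\Lambda(\Sigma^\flat,\hat\Pi)\leqslant\Lambda(K\star\tilde\Sigma,\hat\Pi)+c\delta/t\leqslant\Lambda(\tilde\Sigma,K\star\hat\Pi)+c'\delta/t.$$

The last step moves $K$ onto $\Sigma'^{-1}-\hat\Pi$. It then uses $\|K\star\Sigma'^{-1}-\Sigma'^{-1}\|_\infty\leqslant c\delta$ and the concavity of $\log\det$. Since $\sup_\Pi\Lambda(\tilde\Sigma,\Pi)\geqslant0$, we conclude that

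$$\kappa(\hat\Sigma\|\Sigma')\leqslant\sup_\Pi\Lambda(\tilde\Sigma,\Pi)+c(\delta/t+t).$$

Adding half of (15) proves the lemma. ∎

## Appendix B: Proof of Corollaries 3 and 4

*Proof of (6).* The function $D(\tilde P\|P^{\theta'}|S)$ is convex in $\tilde P$ on the convex set $\mathcal L_\theta$. It is affine and continuous in $S$ on the compact convex set $\mathcal S$. Fan's minimax theorem [20] therefore allows us to exchange the maximum and the infimum. The maximum of $\|\tilde G-G_{\theta'}\|^2_{\Sigma_{\theta'},S}$ over $\mathcal S$ is $\rho\,\sigma(\tilde G)^2$, and it is attained by atoms at a pair of conjugate frequencies.

*Proof of (7).* The argument is in the spirit of the factor-two bound on Gaussian feedback capacity [21]. Under a linear attack and a closed-loop policy, $Y=T_n(\tilde G)A+\tilde N$, where $\tilde N\sim\mathcal N(0,C_n)$ is independent of the seed. As in Section V, the amplitude is polynomial with probability $1-o(1)$.

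Let $R_n$ be the lower triangular Cholesky factor of $T_n(\Sigma_{\theta'})$, and let $e\triangleq R_n^{-1}(Y-T_n(G_{\theta'})A)$. Given the seed, $e$ and $Y$ determine each other causally. Under $\theta'$ without an attack, $e$ is standard Gaussian. Under the attack, $e=x+y$, where

$$x\triangleq R_n^{-1}T_n(\tilde G-G_{\theta'})A,\qquad y\triangleq R_n^{-1}\tilde N.$$

Here $x_t$ is a function of the seed and $e^{t-1}$, and $\|x\|^2\leqslant n\rho\,\sigma(\tilde G)^2$ by (F3). Given the seed, $e^{t-1}$ and $y^{t-1}$ determine each other.

Let $\bar y_t\triangleq\mathbb E[y_t|y^{t-1}]$. By the chain rule, the relative entropy between the two joint laws of the seed and $Y$ equals $\frac12\mathbb E\|x+\bar y\|^2+v_n$. The term $v_n\geqslant0$ comes from the conditional covariances of $y$. By (11),

$$\tfrac12\mathbb E\|\bar y\|^2+v_n=n\kappa(\tilde\Sigma\|\Sigma_{\theta'})+o(n).$$

The Cauchy-Schwarz inequality then bounds the relative entropy by $n(\sqrt{\rho/2}\,\sigma+\sqrt\kappa)^2+o(n)$.

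If the policy achieves $\gamma$, the event $\{\phi\neq\theta'\}$ has probability $1-o(1)$ under the attack. It has probability at most $e^{-n\gamma+o(n)}$ under $\theta'$ without an attack. By data processing, the relative entropy is at least $n\gamma-o(n)$. This proves the first inequality in (7), and the second follows from (6).

*Proof of the equivalence.* We have $\gamma^*\leqslant\gamma^*_{\rm cl}\leqslant2\min E_{\theta\theta'}$. Conversely, suppose that every $E_{\theta\theta'}$ is positive. Then the plants are distinct, since otherwise the attacks $(0,\epsilon I)$ would give $E_{\theta\theta'}=0$. Let $S$ be the average of the white spectrum $(\rho/m)I$ and of one maximizer for each pair. Each first term in (5) is nonnegative and concave in $S$, and is therefore positive. Each $C_{1/2}(P^\theta\|P^{\theta'}|S)$ is positive because the plants are distinct. Hence $\gamma^*\geqslant J(S)>0$. ∎

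*Proof of Corollary 4.* The ratio $U/b$ is stable with a stable inverse, so it can be absorbed into $F$ and $M$. We may thus take $U=b$. For a fixed $F_Y$, optimizing over $M>0$ gives

$$\inf_M\kappa(\tilde\Sigma\|\Sigma_{\theta'})=\int\psi\big(|1+bF_Y|^2\,\Sigma_\theta/\Sigma_{\theta'}\big).\tag{16}$$

(a) Since $d\leqslant1$, the function $F_A+F_YG_\theta$ ranges over all $z^dX$, with $X$ continuous and causal, whatever the value of $F_Y$. The two terms in (6) can therefore be minimized separately, which gives (8).

If $\|H_\theta/H_{\theta'}\|_{zb}\leqslant1$, an optimal interpolant makes the second term zero. Conversely, suppose that this term is zero. Since $\psi$ grows linearly, a minimizing sequence is bounded in $H^2$ and has a weak limit point $f\in H_\theta/H_{\theta'}+zbH^2$. The functional $\int\psi(|\cdot|^2)$ is convex and continuous on $L^2$, so it is weakly lower semicontinuous. Hence $|f|\leqslant1$ almost everywhere, and $\|H_\theta/H_{\theta'}\|_{zb}\leqslant1$.

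If $d=0$ and $b=1$, the first term in (8) vanishes, and the second vanishes when $|H_\theta(0)|\leqslant|H_{\theta'}(0)|$. For two plants without zeros in $|z|<1$, this inequality holds in one of the two orders. Corollary 3 then gives $\gamma^*=\gamma^*_{\rm cl}=0$.

(b) Now $F_A=0$ and $\tilde G=(1+bF_Y)G_\theta$. If $L$ satisfies the stated conditions, take $F_Y=(L-1)/b$. Then $\tilde G=G_{\theta'}$ and (16) vanishes, so $E_{\theta\theta'}=0$.

Conversely, let $E_{\theta\theta'}=0$. By (6) and (16), there are functions $L_j=1+zbX_j$, with $X_j$ continuous and causal, such that $L_jG_\theta\to G_{\theta'}$ uniformly and $\int\psi(|L_j|^2\Sigma_\theta/\Sigma_{\theta'})\to0$. Then $L_j\to L$ almost everywhere, and Fatou's lemma gives $|L|^2\Sigma_\theta\leqslant\Sigma_{\theta'}$. The functions $X_j$ are bounded in $H^2$, so their pointwise limit $(L-1)/(zb)$ belongs to $H^2$. Being rational, it is stable. ∎
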